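# APPROXIMATE INFERENCE IN CREDAL NETWORKS WITH PARI-MUTUEL LOCAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pari-mutuel model has few parameters, but it can have as many extreme points as a probability interval. We determine when it can be used efficiently in a credal network whose variables have many states. We consider unconditional upper probabilities under strong independence, separately specified local models, and absolute errors. For every fixed graph, set of imprecise nodes and bound $\delta>0$ on the pari-mutuel parameter, we prove that one of three cases occurs: inference is polynomial; it is NP-hard but has a polynomial-time approximation scheme; or it is NP-hard to approximate within $\min\{\delta,1\}^2/140$. The case can be read off the graph. In the second case, under the exponential time hypothesis, probability intervals admit no polynomial algorithm with a fixed error below $1/2$. A randomised form of the scheme applies to graphs of any size that satisfy two d-separation conditions and have a bounded number of imprecise nodes. It allows arbitrary polytopes as local models, at a cost that is quasi-polynomial in the parameter of their pari-mutuel outer approximations.

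**Keywords:** Pari-mutuel model, credal networks, probability intervals, outer approximations, computational complexity.

## 1. Introduction

The *pari-mutuel model* (PMM) replaces a probability measure $P_0$ by the set of probability measures dominated by $(1+\delta)P_0$. Montes, Miranda and Destercke [17] studied whether it is simple enough for practical use, with credal networks [4] as one of the intended applications. They showed that a PMM is a probability interval, and that on $n$ states both models have the same maximal number of extreme points, $\lceil n/2\rceil\binom{n}{\lceil n/2\rceil}$.

This leaves two questions open. In which networks can one compute with PMMs when the number of states is large? And are they any easier to use than probability intervals, given that the count of extreme points does not distinguish the two?

The known complexity results do not settle these questions. Inference under strong independence is $\mathrm{NP}^{\mathrm{PP}}$-complete in general [5], and NP-hard already on trees with evidence [15]. There is a fully polynomial approximation scheme when both the treewidth and the number of states are bounded [16], but the second assumption removes the difficulty that concerns us.

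We answer both questions for every fixed graph and every choice of its imprecise nodes. Throughout, local models are separately specified, independence is strong, queries are unconditional and errors are absolute. After some preliminaries in Section 2, we proceed as follows:

- In Section 3 we define *nested* structures by means of two d-separation conditions, and reduce them to transitive graphs.
- In Section 4 we give a randomised approximation scheme for nested networks with a bounded number of imprecise nodes. The size and treewidth of the graph and the numbers of states are unrestricted. The scheme is polynomial for PMMs with bounded $\delta$ and quasi-polynomial for arbitrary polytopes.
- In Section 5 we show that approximation is NP-hard on every structure that is not nested, for every $\delta>0$.
- In Section 6 we deduce the classification. On the nested structures where exact inference is hard, PMMs with bounded $\delta$ allow any fixed accuracy in polynomial time. For probability intervals, under the exponential time hypothesis, no fixed error below the trivial $1/2$ can be guaranteed.

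The closest earlier work lies outside imprecise probability. Our polynomial case is essentially that of soluble influence diagrams [13]. Nestedness is a graphical relative of the partial nestedness of Ho and Chu [11], which they used for linear-quadratic Gaussian teams. Hardness for particular two-agent team problems appears in [19, 20]. Guessing a small sample of a solution and responding optimally to it is the basis of approximation schemes for dense problems [3, 6], and of quasi-polynomial algorithms for games with independent questions [1]. We use this idea recursively, to deal with nodes that share information and influence one another.

## 2. Preliminary concepts

### 2.1. Pari-mutuel models

Given a probability mass function $P_0$ on a finite set $\mathcal X$ and $\delta\ge0$, the PMM with *centre* $P_0$ and *parameter* $\delta$ is the credal set
$$\mathcal M(P_0,\delta)=\{p\text{ probability}\mid p(x)\le(1+\delta)P_0(x)\ \ \forall x\in\mathcal X\};$$
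see [17, Cor. 1]. We allow $\delta=0$ and zeros in $P_0$. A PMM with parameter $\delta$ is thus given by non-negative upper bounds that add up to $1+\delta$.

For any credal set $K$, let
$$\Lambda(K)=\sum_{x\in\mathcal X}\max_{p\in K}p(x),\qquad P_K(x)=\frac{\max_{p\in K}p(x)}{\Lambda(K)}.$$
Then
$$p\le\Lambda(K)P_K\quad\forall p\in K,\tag{1}$$
and $\mathcal M(P_K,\Lambda(K)-1)$ is the minimal PMM containing $K$ ([18]; see [17, Prop. 11]). We always have $1\le\Lambda(K)\le|\mathcal X|$, and $\Lambda(K)\le1+\delta$ for a PMM with parameter $\delta$.

### 2.2. Graphs and separation

Let $G$ be a directed acyclic graph with node set $V$. We write $pa(v)$ for the parents of $v$, $an(v)$ for its strict ancestors, and $fa(v)=pa(v)\cup\{v\}$ for its family. Two distinct nodes are *incomparable* if neither is an ancestor of the other. The graph is *transitive* if $pa(v)=an(v)$ for all $v$.

A set $A\subseteq V$ is *ancestral* if it contains the parents of its elements. Its *moral graph* $G^*_A$ is the undirected graph on $A$ that joins two nodes when they lie in a common family $fa(w)$, $w\in A$. We put $G^*=G^*_V$.

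A path may traverse edges in either direction, and an inner node is a *collider* if both of its edges point to it. The path is *active given* $Z$ if its endpoints and inner non-colliders are outside $Z$, and every collider is in $Z$ or has a descendant in $Z$. For disjoint sets $A,B,Z$, we say that $Z$ *d-separates* $A$ and $B$ if no active path joins them. We use three standard facts:

- **(S1)** $Z$ d-separates $A$ and $B$ if and only if it separates them in the moral graph of the smallest ancestral set containing $A\cup B\cup Z$ [12, Sec. 3.2.2]. Separation in the moral graph of a larger ancestral set is therefore sufficient.
- **(S2)** d-separation implies conditional independence in every Bayesian network on $G$ [12, Sec. 3.2.2].
- **(S3)** There is a non-degenerate centred Gaussian vector indexed by $V$ whose conditional independences are exactly the d-separations of $G$ [22, Thm. 3.2].

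### 2.3. Credal networks

A *structure* $(G,D)$ consists of a directed acyclic graph with a unique sink $o$ and a non-empty set $D\subseteq V\setminus\{o\}$ of *imprecise nodes*. We put $k=|D|$.

A *network* on this structure assigns a finite state space $\mathcal X_v$ to every node, with $\mathcal X_o=\{0,1\}$. We write $\mathcal X_A=\prod_{v\in A}\mathcal X_v$. For every $v$ and $z\in\mathcal X_{pa(v)}$, the network specifies a non-empty polytope $K_v(z)$ of probabilities on $\mathcal X_v$, which is a singleton if $v\notin D$.

A *selection* $\kappa$ chooses $\kappa_v(\cdot\mid z)\in K_v(z)$ for all $v$ and $z$. We want to compute the upper probability
$$U=\max_\kappa P_\kappa(X_o=1),\qquad\text{where }P_\kappa(x)=\prod_{v\in V}\kappa_v(x_v\mid x_{pa(v)}).$$
This covers the upper expectation of any gamble $f:\mathcal X_A\to[0,1]$ given by a table: add a sink with parents $A$ and table $f$, and delete the nodes that are not its ancestors. Lower expectations follow by conjugacy.

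Polytopes are given by rational vertices or inequalities, with all vectors written in full. The input length $s$ therefore satisfies $s\ge|\mathcal X_{fa(v)}|$ for all $v$. We put
$$\Lambda=\max_{v,z}\Lambda(K_v(z)),$$
which can be computed by linear programming. A *$\delta$-PMM network* is one whose local models are PMMs with parameter at most $\delta$. It has $\Lambda\le1+\delta$.

## 3. Nested structures

**Definition 1.** *A structure is* nested *if the following hold for all $d,d'\in D$:*

*(N1) If $d\in an(d')$, then $pa(d')$ d-separates $fa(d)\setminus pa(d')$ from $o$.*

*(N2) If $d$ and $d'$ are incomparable, then $pa(d)\cap pa(d')$ d-separates them.*

One may think of an imprecise node as an agent who observes its parents and then chooses a distribution. Condition (N1) says that an agent forgets nothing relevant about the agents upstream. Condition (N2) says that incomparable agents are independent given their common observations.

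**Example 1.** A structure is nested if $G$ is a polytree, if $G$ is transitive, or if all imprecise nodes are roots. With $D=\{d,d'\}$, the graph with edges $y\to d\to d'\to o$ and $y\to o$ violates (N1). The graph formed by $h\to y\to d\to o$ and $h\to y'\to d'\to o$ violates (N2). ♦

### 3.1. Irrelevant information

For $d\in D$, let $R(d)$ be the connected component of $o$ in $G^*-pa(d)$, and put
$$\hat I(d)=V\setminus R(d),\qquad H(d)=\hat I(d)\setminus pa(d).$$
By (S1), $H(d)$ consists of the nodes that $pa(d)$ d-separates from $o$. If $w\notin an(d)$, a directed path from $w$ to $o$ avoids $pa(d)$. Then $w\in R(d)$, and no neighbour of $w$ in $G^*$ lies in $H(d)$. Hence
$$\hat I(d)\subseteq an(d),\qquad fa(w)\cap H(d)\neq\emptyset\ \Rightarrow\ w\in an(d).\tag{2}$$

In an *extended selection*, the distribution chosen at $d\in D$ still belongs to $K_d(x_{pa(d)})$, but it may depend on all of $x_{\hat I(d)}$. Our first result is related to the removal of non-requisite arcs in [13].

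**Lemma 1.** *The maximum of $P_\kappa(X_o=1)$ over extended selections is $U$.*

*Proof.* Take an extended selection and go through $D$ in a topological order. Assume that the kernels of the nodes before $d$ depend only on their parents. We obtain the same for $d$ without decreasing the probability of $X_o=1$.

Let $T$ be a connected component of $H(d)$ in $G^*$, and let $\partial T\subseteq pa(d)$ be its set of outside neighbours. Let $\Psi$ be the product of the kernels of the nodes whose families meet $T$. By Eq. (2), these nodes are ancestors of $d$, so their kernels depend only on their parents. Since families are complete in $G^*$, we can write
$$\Psi=\Psi_0(x_{\partial T})\,\rho(x_T\mid x_{\partial T}),$$
with $\rho$ a probability kernel.

Let $\Theta(x_{V\setminus T};x_T)$ be the product of the remaining kernels. A factor of $\Theta$ can involve $x_T$ only if it belongs to some $d'\in D$, equal to or later than $d$, such that $T$ meets $H(d')$ and avoids $pa(d')$. As $T$ is connected, this gives $T\subseteq H(d')$, whence $\partial T\subseteq\hat I(d')$.

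For any map $\psi:\mathcal X_{\partial T}\to\mathcal X_T$, substituting $\psi(x_{\partial T})$ for $x_T$ in the factors of $\Theta$ therefore produces an extended selection. Under it, $X_o=1$ has probability
$$\sum_{x_{V\setminus T}:\,x_o=1}\Psi_0(x_{\partial T})\,\Theta\big(x_{V\setminus T};\psi(x_{\partial T})\big).$$
If each value $\psi(x_{\partial T})$ is drawn from $\rho(\cdot\mid x_{\partial T})$, the mean of this expression is the original probability. Some $\psi$ thus does at least as well. The substitution removes $x_T$ from the kernel of $d$ and introduces only parents of $d$ into it. It remains to repeat this for every component of $H(d)$. □

### 3.2. Reduction to transitive graphs

Put
$$\Omega=\bigcup_{d\in D}fa(d),\qquad I(d)=\hat I(d)\cap\Omega,\qquad J(d)=I(d)\cup\{d\}.$$
We call the sets $I(d)$ and $J(d)$ *generators*. Two sets $A,B\subseteq V$ *commute* if $A\cap B$ d-separates $A\setminus B$ from $B\setminus A$.

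**Lemma 2.** *In a nested structure,*
$$d\in an(d')\ \Rightarrow\ J(d)\subseteq I(d')\qquad\forall d,d'\in D.\tag{3}$$
*Moreover, any two sets obtained from the generators by unions and intersections commute.*

*Proof.* Let $d\in an(d')$. By (N1), $fa(d)\subseteq\hat I(d')$. The connected set $R(d')$ then contains $o$ and avoids $pa(d)$, so $R(d')\subseteq R(d)$. This proves Eq. (3). The generators of comparable nodes are thus ordered by inclusion, and they commute trivially.

Now let $d,d'$ be incomparable, and put $Z=pa(d)\cap pa(d')$. Let $A$ be the smallest ancestral set containing $d$ and $d'$. By (N2) and (S1), these two nodes lie in different components of $G^*_A-Z$.

We claim that every $a\in J(d)\setminus J(d')$ lies in the component of $d$. This is clear if $a\in fa(d)$. Otherwise $a\in H(d)\cap R(d')$, so $G^*$ contains a path from $a$ to $o$ that avoids $pa(d')$. This path stays in $H(d)$ until it first meets $pa(d)$, which it does outside $Z$. By Eq. (2), every edge of $G^*$ with an endpoint in $H(d)$ belongs to $G^*_A$. This proves the claim.

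By symmetry, $J(d')\setminus J(d)$ lies in the component of $d'$. Since $Z\subseteq J(d)\cap J(d')=I(d)\cap I(d')$, (S1) shows that both generators of $d$ commute with both generators of $d'$.

Finally, take the Gaussian vector in (S3). For $A\subseteq V$, let $\Pi_A$ be the orthogonal projection onto the span of its coordinates in $A$. These coordinates are linearly independent, so the spans for $A$ and $B$ intersect in the span for $A\cap B$. Consequently, the sets $A$ and $B$ commute if and only if $\Pi_A$ and $\Pi_B$ do. In that case,
$$\Pi_{A\cap B}=\Pi_A\Pi_B,\qquad\Pi_{A\cup B}=\Pi_A+\Pi_B-\Pi_A\Pi_B.$$
By induction, the projections of all the sets in the statement lie in one commutative algebra. □

We now use the correspondence between lattices of conditional independences and transitive graphs [2].

**Proposition 1.** *A network on a nested structure has the same values of $U$ and $\Lambda$ as a network on a transitive graph with at most $4^k+1$ nodes and $2s^k$ joint states. Moreover:*

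*(a) If $D$ has no incomparable nodes, the transitive graph is complete.*

*(b) For fixed $G$, the new network can be computed in polynomial time.*

*(c) For fixed $k$ and arbitrary $G$, its precise tables can be estimated in time polynomial in $s$ and $1/\varepsilon$ so that, with probability at least $9/10$, $U$ changes by at most $\varepsilon$.*

*Proof.* For $a\in\Omega$, let $\langle a\rangle$ be the intersection of the generators containing $a$. Group the nodes with the same $\langle a\rangle$ into *blocks*. There are at most $4^k$ blocks, partially ordered by inclusion of the sets $\langle B\rangle$. The union of the blocks strictly below $B$ is $\langle B\rangle\setminus B$. By Eqs. (2) and (3), each $d\in D$ has $\langle d\rangle=J(d)$ and forms a block by itself.

Let $Q$ be the joint distribution obtained by using uniform kernels at the nodes of $D$. List the blocks in an order compatible with the partial order. The union of the blocks before $B$ is a union of sets $\langle a\rangle$, and it meets $\langle B\rangle$ in $\langle B\rangle\setminus B$. Lemma 2 and (S2) give
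$$Q(x_\Omega,x_o)=Q(x_o\mid x_\Omega)\prod_BQ(x_B\mid x_{\langle B\rangle\setminus B}).\tag{4}$$
The factor of each block $\{d\}$, $d\in D$, can be taken uniform. The other factors are defined arbitrarily on conditioning events of probability zero.

If every $\kappa_d$ depends only on $x_{I(d)}$, then
$$P_\kappa(x_\Omega,x_o)=Q(x_\Omega,x_o)\prod_{d\in D}|\mathcal X_d|\,\kappa_d(x_d\mid x_{I(d)}).\tag{5}$$
Consider the transitive graph on the blocks, with $o$ above all of them. Give $\{d\}$ the local models $K_d(x_{pa(d)})$, and give the other nodes their factors in Eq. (4). The joint distributions of its selections are exactly those in Eq. (5). Since $pa(d)\subseteq I(d)\subseteq\hat I(d)$, Lemma 1 shows that its upper probability is $U$. Also, $|\mathcal X_\Omega|\le s^k$.

In case (a) the generators form a chain by Eq. (3), so the blocks are totally ordered. In case (b) we can tabulate $Q$.

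For (c), simulate $Q$ forwards $M$ times, and let $\hat Q$ be the empirical distribution of $(X_\Omega,X_o)$. Its $\ell_1$ error $\gamma$ satisfies $E\gamma\le\sqrt{2s^k/M}$. For each precise factor in Eq. (4), the triangle inequality gives
$$\sum_zQ(z)\,\|Q(\cdot\mid z)-\hat Q(\cdot\mid z)\|_1\le2\gamma.$$
Replace these factors by their estimates one at a time, from the last to the first. This changes Eq. (4) by at most $2(4^k+1)\gamma$ in $\ell_1$. By Eq. (5), the value of every selection changes by at most $2(4^k+1)s^k\gamma$. A polynomial $M$ suffices by Markov's inequality. □

## 4. An approximation scheme

Until Theorem 1, the graph is transitive and has $m$ nodes. We would like to eliminate the nodes one by one. The obstacle is that the best choice at a node depends on the choices at incomparable nodes. We summarise their effect by a few simulated scenarios, which are passed on as labels to smaller ancestral sets. Eq. (1) will keep these labels short, whatever the number of states.

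### 4.1. Labelled problems

**Definition 2.** *A* stage *is a non-empty family $\mathcal S$ of ancestral sets that contains every ancestral subset of each of its members. Let $W$ be its union. A* labelled problem *on $\mathcal S$ consists of non-empty finite sets $L_A$, $A\in\mathcal S$, and a payoff*
$$F:\mathcal X_W\times\prod_{A\in\mathcal S}L_A\to[0,1].$$
*A* strategy *consists of a selection $\kappa$ for the nodes of $W$ and maps $\lambda_A:\mathcal X_A\to L_A$. Its value is $E_\kappa F\big(X_W,(\lambda_A(X_A))_{A\in\mathcal S}\big)$, and the largest value is denoted by $\operatorname{opt}(F)$.*

If $\mathcal S$ contains all ancestral sets, the label sets are singletons and $F=x_o$, then $\operatorname{opt}(F)=U$. If $\mathcal S=\{\emptyset\}$, then $\operatorname{opt}(F)$ is the largest entry of a table.

### 4.2. The elimination step

Let $S\ne\emptyset$ be a maximal member of $\mathcal S$. Then $\mathcal S'=\mathcal S\setminus\{S\}$ is a stage. Let $S^\circ$ be the union of the proper ancestral subsets of $S$. There are two possibilities:

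- $S=fa(v)$ for some $v$. Then $S^\circ=pa(v)$, and $v$ lies in no member of $\mathcal S'$.
- $S^\circ=S$. To use the same notation, we then let $v$ be a fictitious node with a single state.

In both cases we write $x_S=(z,x_v)$ with $z\in\mathcal X_{S^\circ}$. Put $O=W\setminus S$, and write the payoff as $F(x_S,y,\ell',\ell)$, where $y\in\mathcal X_O$, $\ell'\in\prod_{A\in\mathcal S'}L_A$ and $\ell\in L_S$.

Given $\eta\in(0,1)$, let
$$b=\ln(4\Lambda)+\sum_{A\in\mathcal S}\ln|L_A|,\qquad t=\lceil8b/\eta^2\rceil,\qquad N=m\lceil\Lambda\rceil.$$
We construct a labelled problem on $\mathcal S'$ as follows.

**Codebooks.** For $i\le t$, $w\in O$ and $1\le j\le N$, draw independent uniform variables $\xi_{iwj}\in(0,1]$. For $u\in\mathcal X_{pa(w)}$, let $g_{iwj}(u)$ be the $\xi_{iwj}$-quantile of $P_{K_w(u)}$, in a fixed order of the states. Let $g_{iw0}$ be any constant map into $\mathcal X_w$.

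**Scenarios.** A *scenario* consists of indices $j_w\in\{0,\dots,N\}$, $w\in O$, and labels $\ell'_A\in L_A$, $A\in\mathcal S'$. We say that $j_w$ is *stored at* $S\cap fa(w)$, and that $\ell'_A$ is stored at $S\cap A$. By the maximality of $S$, these are proper ancestral subsets of $S$. They therefore belong to $\mathcal S'$ and are contained in $S^\circ$.

Let $\alpha$ be a list of $t$ scenarios. Given $x_S$, decode its $i$-th scenario in topological order by
$$y_w=g_{iwj_w}\big((x_S,y)_{pa(w)}\big),\qquad w\in O.$$
The score of $\ell\in L_S$ in this scenario is $F(x_S,y,\ell',\ell)$ if all the $j_w$ are non-zero, and $0$ otherwise. Let $\hat\varphi(x_S,\ell;\alpha)$ be the average of the $t$ scores.

**Responses.** For all $z$, $x_v$ and $\alpha$, choose
$$\ell^*(x_S,\alpha)\in\arg\max_{\ell\in L_S}\hat\varphi(x_S,\ell;\alpha),$$
$$p^*(\cdot\mid z,\alpha)\in\arg\max_{p\in K_v(z)}\sum_{x_v}p(x_v)\max_{\ell\in L_S}\hat\varphi(x_S,\ell;\alpha),$$
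with $p^*$ an extreme point.

**The new problem.** For $A\in\mathcal S'$, a new label consists of an old label together with the coordinates of $\alpha$ stored at $A$. A tuple of new labels is thus a pair $(\ell',\alpha)$. The new payoff is
$$F'(z,y,\ell',\alpha)=\sum_{x_v}p^*(x_v\mid z,\alpha)\,F\big(x_S,y,\ell',\ell^*(x_S,\alpha)\big).$$

**Lemma 3.** *For all codebooks, $\operatorname{opt}(F')\le\operatorname{opt}(F)$. Moreover, $E\operatorname{opt}(F')\ge\operatorname{opt}(F)-\eta$.*

*Proof.* Under any strategy for $F'$, the list $\alpha$ is a function of $z$. Keep its kernels and its old labels, and add
$$\kappa_v(\cdot\mid z)=p^*(\cdot\mid z,\alpha(z)),\qquad\lambda_S(x_S)=\ell^*(x_S,\alpha(z)).\tag{6}$$
This is a strategy for $F$ with the same value, which proves the first statement.

For the second, fix an optimal strategy $(\kappa,\lambda)$ for $F$, and define
$$\varphi(x_S,\ell)=\sum_y\Big(\prod_{w\in O}\kappa_w\big(y_w\mid(x_S,y)_{pa(w)}\big)\Big)F\Big(x_S,y,\big(\lambda_A((x_S,y)_A)\big)_{A\in\mathcal S'},\ell\Big).$$
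If we replace only $\kappa_v$ and $\lambda_S$, by $\tilde\kappa$ and $\tilde\lambda$, the value becomes
$$\sum_zP_\kappa(z)\sum_{x_v}\tilde\kappa(x_v\mid z)\,\varphi\big(x_S,\tilde\lambda(x_S)\big).\tag{7}$$

We encode the optimal strategy by rejection sampling, keeping only the index of the accepted candidate, as in [9]. Take further independent uniform variables $\zeta_{iwj}$. Let $j_{iw}(u)$ be the first $j\ge1$ such that
$$\zeta_{iwj}\le\frac{\kappa_w(g_{iwj}(u)\mid u)}{\Lambda\,P_{K_w(u)}(g_{iwj}(u))},$$
or $0$ if there is none. By Eq. (1) the ratio is at most $1$, and each trial succeeds with probability $1/\Lambda$. Hence a state $y_w$ is the accepted candidate with probability $(1-\theta)\kappa_w(y_w\mid u)$, where $\theta=(1-1/\Lambda)^N\le e^{-m}$.

Given $x_S$, build the $i$-th scenario in topological order: at $w\in O$, with $u=(x_S,y)_{pa(w)}$, put $j_w=j_{iw}(u)$ and $y_w=g_{iwj_w}(u)$. Then put $\ell'_A=\lambda_A((x_S,y)_A)$. By induction, $j_w$ and $y_w$ depend on $x_S$ only through $x_{S\cap fa(w)}$. As $A$ is ancestral, $\ell'_A$ depends on it only through $x_{S\cap A}$.

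Every coordinate is thus a function of the variables in the set where it is stored. Together with the remaining kernels and label maps of $(\kappa,\lambda)$, these functions form a strategy for $F'$. Its value is given by Eqs. (6) and (7).

For fixed $x_S$ and $\ell$, the $t$ scores are independent and lie in $[0,1]$. Their mean is $a\varphi(x_S,\ell)$, where
$$a=(1-\theta)^{|O|}\ge1-me^{-m}>1/2.$$
Put
$$\Delta(x_S)=\max_{\ell}\big|\hat\varphi(x_S,\ell;\alpha(z))-a\varphi(x_S,\ell)\big|,\qquad\Gamma(z)=\max_{p\in K_v(z)}\sum_{x_v}p(x_v)\Delta(z,x_v).$$
For each $z$, the responses in Eq. (6) maximise the inner sum of Eq. (7) with $\hat\varphi$ in place of $\varphi$. Compared with $(\kappa_v,\lambda_S)$, they therefore lose at most $2\Gamma(z)/a\le4\Gamma(z)$ in that sum.

For $r>0$, convexity, Eq. (1) and Hoeffding's lemma give
$$Ee^{r\Gamma(z)}\le\Lambda\sum_{x_v}P_{K_v(z)}(x_v)\,Ee^{r\Delta(z,x_v)}\le2\Lambda|L_S|\,e^{r^2/(8t)}.$$
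Hence $E\Gamma(z)\le b/r+r/(8t)$. Taking $r=\sqrt{8tb}$, the expected loss is at most $\sqrt{8b/t}\le\eta$. □

The construction of $F'$ uses neither the optimal strategy nor the variables $\zeta_{iwj}$. They appear only in the proof.

### 4.3. Running time

**Proposition 2.** *For every $m$ there is a constant $c$ with the following properties, for all $\varepsilon\in(0,1)$ and all networks on transitive graphs with at most $m$ nodes.*

*(a) A random number $\hat U\le U$ with $E\hat U\ge U-\varepsilon$ can be computed in time $s^c\exp\big((\ln(4\Lambda)/\varepsilon)^c\big)$.*

*(b) For fixed $\varepsilon$ and bounded $\Lambda$, error $\varepsilon$ can be achieved in deterministic polynomial time.*

*(c) Without a bound on $\Lambda$, error $\varepsilon$ can be achieved in deterministic time $\exp\big((\ln(4s)/\varepsilon)^c\big)$.*

*Proof.* (a) Eliminate the fewer than $2^m$ non-empty ancestral sets, with $\eta=2^{-m}\varepsilon$, and return the largest entry of the last table. The bounds on $\hat U$ follow from Lemma 3.

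One elimination replaces $b$ by at most
$$(t+1)b+tm\ln(N+1)\le C_m\,b^2/\eta^2,$$
where $C_m$ depends only on $m$. Initially $b=\ln(4\Lambda)>1$, so $b$ remains bounded by a fixed power of $\ln(4\Lambda)/\varepsilon$.

Since $fa(o)=V$, we have $|\mathcal X_V|\le s$, and each payoff table has at most $se^b$ entries. The next table is obtained from it by enumeration and linear programming. Extreme points of the local models have polynomial encoding length, and the number of eliminations is bounded. The payoffs therefore keep polynomial encoding length.

(b) As $\xi_{iwj}$ varies, $g_{iwj}$ ranges over at most $|\mathcal X_{fa(w)}|\le s$ maps. The total number of draws is bounded in terms of $m$, $\Lambda$ and $\varepsilon$. We try all their outcomes and return the largest result.

(c) Use $s$ in place of $\Lambda$, and let each codebook list all the constant maps into $\mathcal X_w$. In the proof of Lemma 3, let $j_{iw}(u)$ be the index of an independent draw from $\kappa_w(\cdot\mid u)$. The proof then holds with $a=1$, and the construction involves no randomness. □

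We now return to arbitrary graphs.

**Theorem 1.** *For every $k$ there are a constant $c$ and a randomised algorithm with the following property. Given $\varepsilon\in(0,1)$ and a network on a nested structure with $k$ imprecise nodes, it computes $U$ with error at most $\varepsilon$, with probability at least $2/3$, in time*
$$s^c\exp\Big(\big(\ln(4\Lambda)/\varepsilon\big)^c\Big).$$
*In particular, on nested $\delta$-PMM networks with $k$ imprecise nodes, the time is $s^c$ multiplied by a function of $k$, $\delta$ and $\varepsilon$.*

*Proof.* Apply Proposition 1(c) with $\varepsilon/2$, and then Proposition 2(a) with $\varepsilon/20$. By Markov's inequality, the second step has error above $\varepsilon/2$ with probability at most $1/10$. The total failure probability is at most $1/5$. This leaves room for simulating the draws, all from finite rational distributions, with fair bits. □

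**Remark 1.** Vacuous local models are allowed. Theorem 1 therefore gives a quasi-polynomial scheme for nested team decision problems with a bounded number of decision nodes and a payoff in $[0,1]$. These include cooperative games in which each player observes an arbitrary subset of a family of independent inputs. ♦

## 5. Limits to approximate inference

Except in Remark 2, the structure is fixed in this section. We fix a rational $\delta>0$ and put $\beta=\min\{\delta,1\}$.

We describe networks by means of *wires*. A wire is a random variable placed at a node and generated from the wires at its parents. The state of a node is the tuple of its wires, so a node without wires has a single state. To *forward* a wire along a directed path is to place copies of it there. At the sink, wires are only intermediate quantities, used to compute a *payoff*, which is the conditional probability of $X_o=1$.

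Only two wires will be imprecise, the *outputs* of two nodes $d,d'\in D$. Any other wire at these nodes will be a copy, so their local models are PMMs whenever those of the outputs are. A selection at $d$ can depend exactly on the wires at $pa(d)$, and we say that $d$ *sees* these wires. Tables are completed arbitrarily on impossible configurations. As the graph is fixed, all of them will have polynomial size.

### 5.1. Two incomparable nodes

We use the following result of Manurangsi [14, Thm. 1]. Assume the exponential time hypothesis (ETH), that 3-SAT cannot be solved in time subexponential in the number of variables. Then there is a sequence $\rho_n\to0$ such that no polynomial algorithm, given an $n$-vertex graph and an integer $h$, can distinguish graphs with an $h$-clique from graphs in which every $h$ vertices span at most $\rho_n\binom h2$ edges.

**Proposition 3.** *Assume that $D$ contains two incomparable nodes.*

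*(a) Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $U$ for $\delta$-PMM networks with error $\varepsilon$ in time polynomial in $s$ and $1/\varepsilon$.*

*(b) Under ETH, if the local models are probability intervals, no polynomial algorithm achieves a fixed error $\varepsilon<1/2$.*

*Proof.* Forward the outputs of the two nodes to $o$. By incomparability, neither node sees any wire. They thus choose two independent distributions, and the payoff can be any function of their outputs with values in $[0,1]$.

(a) It is NP-complete to decide whether a bipartite graph with $n$ vertices on each side contains $K_{h,h}$ [7, GT24]. Put $\gamma=\beta/(2n)$. Each output ranges over one side of the graph and two extra states, *good* and *bad*. The upper bounds are $\gamma$ for each vertex, $1-h\gamma$ for good, and $\delta-(n-h)\gamma$ for bad. They add up to $1+\delta$. The payoff is $0$ if an output is bad or the outputs are non-adjacent vertices, and $1$ otherwise.

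If there is a $K_{h,h}$, then $U=1$. In general, each admissible distribution either gives mass at least $\gamma/(2n)$ to each of $h$ vertices, or gives mass at least $\gamma/2$ to bad. If there is no $K_{h,h}$, it follows that $U\le1-\gamma^2/(4n^2)$.

(b) Let both outputs range over the vertices of a graph, with intervals $[0,1/h]$. The payoff is $1$ if they are equal or adjacent, and $0$ otherwise. An $h$-clique gives $U=1$.

The maximum defining $U$ is attained at extreme points, which are uniform on two $h$-sets. In the second case of [14], their union spans at most $\rho_n\binom{2h}2$ edges, by averaging over its $h$-subsets. Hence $U\le4\rho_n+1/h$. This is below $1-2\varepsilon$ for large $h$, and instances with bounded $h$ can be solved by enumeration. □

### 5.2. Structures that are not nested

A *$\beta$-coin* is the PMM with parameter $\beta$ and uniform centre on two states. Its elements are $\big(\frac{1+\beta\tau}2,\frac{1-\beta\tau}2\big)$, for $\tau\in[-1,1]$.

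Consider an undirected graph without isolated vertices, with edge set $\mathcal E$. Let $\mu\ge1/2$ be the largest fraction of edges in a cut, and put $\pi(a)=\deg(a)/(2|\mathcal E|)$. Replacing the graph by two disjoint copies, we may assume that one side of some maximum cut has $\pi$-measure $1/2$.

**Lemma 4.** *In each of the following games, the largest expected payoff is $\frac12+\frac{\beta^2\mu}2$.*

*(G1) Orient the edges arbitrarily. Node $d$ sees a uniform edge, and $d'$ sees a uniform endpoint of it. They output signs $A$ and $A'$ by $\beta$-coins. The payoff is $(1+AA')/2$ if the endpoint is the head, and $(1-AA')/2$ otherwise.*

*(G2) Node $d$ sees a uniform edge and an independent uniform sign $\chi$, and outputs an endpoint by a $\beta$-coin. Node $d'$ sees only this endpoint, and outputs a sign $A'$ by a $\beta$-coin. The payoff is $(1+\chi A')/2$.*

*(G3) Node $d$ outputs a vertex or an extra state, with upper bounds $2\beta\pi(a)$ and $1-\beta$, respectively. For the extra state, $d'$ sees a special symbol and the payoff is $1/2$. Otherwise $d'$ sees a uniform edge at that vertex and outputs one of its endpoints by a $\beta$-coin. The payoff is then $1$ if the two outputs agree, and $0$ if not.*

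*Proof.* In (G1) and (G2), let $\beta\sigma_a$ be the mean of $A'$ when $d'$ sees $a$, with $\sigma_a\in[-1,1]$. For an edge $ab$, let $\tau$ describe the coin of $d$. The conditional expected payoffs are, respectively,
$$\frac12+\frac{\beta^2\tau(\sigma_a-\sigma_b)}4\qquad\text{and}\qquad\frac12+\frac{\chi\beta(\sigma_a+\sigma_b)}4+\frac{\chi\beta^2\tau(\sigma_a-\sigma_b)}4.$$
After optimising $\tau$ and averaging over $\chi$, both become $\frac12+\frac{\beta^2}4|\sigma_a-\sigma_b|$. The average over the edges is convex in $\sigma$, so it is maximised at a vector of signs.

In (G3), write the probability of the vertex $a$ as $2\beta\pi(a)y_a$, with $y_a\in[0,1]$. The pair formed by $a$ and a given incident edge has probability $\beta y_a/|\mathcal E|$. Optimising the coin of $d'$ on each edge gives
$$\frac12+\frac{\beta^2}{2|\mathcal E|}\sum_{ab\in\mathcal E}|y_a-y_b|\le\frac12+\frac{\beta^2\mu}2.$$
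Equality holds for the indicator of a side of a maximum cut with $\pi$-measure $1/2$. This choice is admissible, since it leaves mass $1-\beta$ to the extra state. □

To place these games in a graph, we adapt the parity construction used to prove the completeness of d-separation [8].

**Lemma 5.** *Let $w_0,\dots,w_n$, $n\ge1$, be a path that is active given $Z$. Let $(Y,Y')$ be a pair of finitely valued random variables, with $Y'$ in a finite cyclic group. There is a system of precise wires, including a possibly empty vector $C=(C_1,\dots,C_r)$, such that:*

*(i) $C$ is uniform and independent of $(Y,Y')$, and each $C_i$ reaches a node of $Z$;*

*(ii) $w_0$ carries $Y$, and $w_n$ carries $Y'+\sum_iC_i$;*

*(iii) apart from these two wires, the $C_i$ and the copies of the $C_i$, all wires lie at inner non-colliders of the path.*

*Proof.* Deleting the $r$ colliders splits the path into segments $0,\dots,r$. Each segment has a unique source, from which its edges point away.

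In segment $0$, let $w_0$ carry $Y$ and let the other nodes carry $Y_0=Y'$. This is possible for either direction of the first edge, by using the corresponding conditional distribution. For $i\ge1$, the source of segment $i$ draws an independent uniform group element $Y_i$, which is copied along the segment.

The $i$-th collider carries $C_i=Y_i-Y_{i-1}$, and forwards it to $Z$. If segment $0$ consists only of $w_0$, the first collider draws $Y'$ given $Y$ within its table and retains only $C_1$.

Given $(Y,Y')$, the vector $C$ is a bijective image of $(Y_1,\dots,Y_r)$, so it is uniform. Finally, $Y_r=Y'+\sum_iC_i$. □

**Proposition 4.** *If the structure is not nested, it is NP-hard to compute $U$ for $\delta$-PMM networks with error at most $\beta^2/140$.*

*Proof.* We implement one of the games of Lemma 4, with the vector $C$ as the only additional information of the players. Conditionally on $C$, every selection will be a strategy of that game, and every strategy will be realised by a selection. This gives
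$$U=\tfrac12+\tfrac12\beta^2\mu.\tag{8}$$

*Case 1: (N2) fails for $d,d'$.* Put $Z=pa(d)\cap pa(d')$, and take an active path from $d$ to $d'$. Its first edge points to $d$. Otherwise $d$ would be an ancestor of $d'$, or of a collider and hence of itself. Likewise, its last edge points to $d'$.

There is therefore an active path from $pa(d)\setminus Z$ to $pa(d')\setminus Z$. Take a shortest one, so that no inner non-collider is a parent of $d$ or $d'$. Apply Lemma 5, with $Y$ a uniform edge and $Y'$ a uniform endpoint of it. Then $d$ sees exactly $(Y,C)$, and what $d'$ sees is equivalent to $(Y',C)$.

All these wires lie in $an(d)\cup an(d')$. By incomparability, directed paths from $d$ and $d'$ to $o$ avoid this set. Both nodes can thus forward their observations and outputs to $o$ without seeing anything more. This implements (G1).

*Case 2: (N1) fails for $d\in an(d')$.* Put $Z=pa(d')$, and take a shortest active path from a node $w_0\in fa(d)\setminus Z$ to $o$. Its inner non-colliders lie outside $fa(d)\cup Z$.

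The node $d'$ is not on this path. Indeed, an edge of the path pointing to $d'$ would come from an endpoint or non-collider in $Z$. If no such edge existed, $d'$ would be an ancestor of $w_0$ or of a collider, and hence of itself.

We use Lemma 5 with $Y'=Y$, and let $d'$ forward its observations, including $C$, and its output to $o$. The sink can then recover $Y$. Of the wires in Lemma 5, $d'$ sees only $C$.

If $w_0\in pa(d)$, let $Y$ be the edge and the sign of (G2). Then $d$ sees $Y$ and possibly part of $C$. Forward the output of $d$ along a directed path to a parent of $d'$, which may be $d$ itself. This implements (G2).

If $w_0=d$, then $d\notin Z$, and by minimality the first edge points away from $d$. In the construction of Lemma 5, let $Y$ be the imprecise output of $d$ in (G3). The node $d$ can see only some of $C_2,\dots,C_r$, because $C_1$ is generated at one of its descendants. Given $(Y,C_2,\dots,C_r)$, the variable $C_1=Y_1-Y$ is uniform. Hence the distribution of $Y$ given $C$ belongs to the PMM of $d$.

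Take a directed path from $d$ to $d'$, and let $u\ne d$ be its first node in $Z$. Forward $Y$ to the predecessor of $u$, and let $u$ draw the observation of $d'$ in (G3). Then $d'$ sees exactly this observation and $C$. This implements (G3).

By Eq. (8), error $\beta^2/140$ in $U$ gives error $1/70$ in $\mu$. Since $\mu\ge1/2$, we obtain a number between $\frac{33}{35}\mu$ and $\mu$. Now $\frac{33}{35}>\frac{16}{17}$, and approximating the size of a maximum cut within any fixed ratio above $16/17$ is NP-hard [10]. □

For small $\delta$, the order $\delta^2$ is attained by first-order sensitivity analysis.

**Proposition 5.** *On every fixed structure, $U$ can be computed for $\delta$-PMM networks in polynomial time with error at most $4k^2\delta^2$.*

*Proof.* We may assume $2k\delta\le1$, since otherwise the claim is trivial. Write each $\kappa_d(\cdot\mid z)$ as its centre plus a perturbation, whose $\ell_1$ norm is at most $2\delta$, and expand $P_\kappa(X_o=1)$. Summing out the variables in reverse topological order shows that a term with $j$ perturbed nodes has absolute value at most $(2\delta)^j$. The terms with $j\ge2$ thus contribute at most
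$$e^{2k\delta}-1-2k\delta\le4k^2\delta^2.$$
The other terms form an affine function of the selection, which can be maximised separately over each $K_d(z)$. □

**Remark 2.** The bound on $k$ in Theorem 1 cannot be dropped. Following the chain construction of [21], give each vertex of an undirected graph an imprecise root that outputs a sign by a $\beta$-coin. A precise chain draws an edge, reads the roots one at a time, and accepts if the signs of its endpoints differ. This is a polytree, so it is nested, and $U=\frac12+\beta^2(\mu-\frac12)$. Error $\beta^2/70$ is therefore NP-hard when $k$ is unbounded. ♦

## 6. Classification and comparison with probability intervals

The previous results cover every structure.

**Theorem 2.** *Fix a structure $(G,D)$ with $k$ imprecise nodes and a rational $\delta>0$. Consider the computation of $U$ for $\delta$-PMM networks on this structure, with arbitrary finite state spaces.*

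*(a) If the structure is nested and $D$ has no incomparable nodes, then $U$ can be computed exactly in polynomial time.*

*(b) If it is nested and $D$ has two incomparable nodes, every fixed error $\varepsilon>0$ can be achieved in deterministic polynomial time. Exact computation is NP-hard, and there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*(c) If it is not nested, error $\min\{\delta,1\}^2/140$ is NP-hard, while error $4k^2\delta^2$ can be achieved in polynomial time.*

*In particular, if $\mathrm P\ne\mathrm{NP}$, a polynomial-time approximation scheme exists if and only if the structure is nested.*

*Proof.* In case (a), Proposition 1 gives an equivalent network on a complete graph. Every choice may then depend on the whole past, so backward induction computes $U$, with one linear program for each configuration of the past.

Case (b) follows from Propositions 1(b) and 2(b), and from the reduction in Proposition 3(a). Case (c) follows from Propositions 4 and 5. □

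**Corollary 1.** *Fix a structure, and let the local models be probability intervals or arbitrary polytopes. In case (a) of Theorem 2, exact inference remains polynomial. In case (b), every fixed positive error can be achieved in deterministic quasi-polynomial time, but under ETH no fixed error below $1/2$ can be achieved in polynomial time. In case (c), error $1/140$ is NP-hard.*

*Proof.* The argument for case (a) applies to all polytopes. For case (b), use Propositions 1(b), 2(c) and 3(b). For case (c), take $\delta=1$ in Proposition 4 and recall that PMMs are probability intervals. □

## 7. Conclusions

Although PMMs and probability intervals have the same maximal number of extreme points, they behave differently in credal networks. On a fixed nested structure with incomparable imprecise nodes, PMMs with bounded $\delta$ can be processed to any fixed accuracy in polynomial time, whereas under ETH probability intervals cannot. The relevant quantity is the parameter of the minimal pari-mutuel outer approximation. Our scheme uses that approximation only to generate samples, and it estimates the upper probability of the original network.

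On a fixed structure that is not nested, a small $\delta$ does not restore an approximation scheme. Unless $\mathrm P=\mathrm{NP}$, first-order sensitivity analysis is then optimal for $\delta\le1$, up to a factor that depends only on $k$.

The exponent that our proof gives in Theorem 1 grows very quickly with $k$, so the scheme is not practical as it stands. It would be interesting to find its true dependence on $k$, and to obtain a similar classification for conditional queries, where the evidence may have very small probability.
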